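\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=0.95in]{geometry}
\usepackage{enumitem,microtype,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\poly}{poly}
\newcommand{\Rows}{\mathcal R}

\title{Exact Robust Actuator Placement:\\
A Near-Linear Exponent for One Failure and\\
a Deterministic Algorithm for Mixed Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the cheapest placement of dedicated actuators that keeps a
linear system structurally controllable when up to $k$ vulnerable
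actuators fail. The state digraph and the nonnegative costs are
arbitrary, and safe and vulnerable locations may be mixed. Wang and Dong
gave exact algorithms parameterized by $k$ and the state matching
deficiency $d$. For $k=1$ we reduce their parameter dependence from
$2^{O(d^2\log(d+1))}$ to $2^{O(d\log^2(d+1))}$, using a one-sided
randomized algorithm. Under the randomized Exponential Time Hypothesis,
this exponent is optimal up to its logarithmic factors. For arbitrary $k$
we give a deterministic algorithm with parameter dependence
$2^{O(d^3+kd(d+k)\log(d+1))}$. This answers their question on
deterministic optimization under mixed failures. It also lowers their
deterministic exponent for the all-vulnerable case, as a function of
$p=d+k$, from $O(p^4)$ to $O(p^3\log p)$. Finally, when $k$ is part of
the input, the problem is NP-hard already for $d=3$, which settles their
question on parameterization by $d$ alone.
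\end{abstract}

\section{Introduction}
A network that can be steered from a given set of actuators may cease to
be controllable when one of them stops working. If only the zero pattern
of the couplings is available, structural controllability~\cite{Lin}
turns protection against such events into a graph problem. One must buy
a cheapest set of dedicated inputs that keeps the system structurally
controllable whenever at most $k$ of its vulnerable members fail.

Wang and Dong~\cite{WD} split this requirement into two parts. The
surviving inputs must meet every source component of the state graph,
and they must span a matroid whose rank is the matching deficiency $d$.
Besides a $3/2$-approximation for one failure and unit costs, they
obtained two exact algorithms parameterized by $p=d+k$. The first is
deterministic and requires every location to be vulnerable. The second
allows safe locations and is randomized. For $k=1$ both have exponent
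$O(d^2\log(d+1))$. They asked for a deterministic algorithm under mixed
failures, and for the complexity when $d$ is the only parameter.

Their algorithms see the matroid through an independence oracle or a
matrix. This matroid, however, is defined by disjoint paths in a digraph.
We use the paths and cuts of that digraph to obtain three results.
Table~\ref{tab:results} compares the running times.

\begin{enumerate}[leftmargin=*]
\item For one failure, we find an optimum with probability at least
$1-\delta$ and exponent $O(d\log^2(d+1))$ (Theorem~\ref{thm:one}). The
main step shows that, once $O(d/\tau)$ suitable vertices are known,
$O(\tau+\log d)$ rank tests certify a solution. Fewer tests give a
shorter list of candidate locations. A shorter list gives a smaller
equivalent digraph, in which twice as many vertices can be guessed at the
same cost. We repeat this cycle logarithmically many times.

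\item For any failure budget and mixed failures, we find an optimum
deterministically (Theorem~\ref{thm:det}). Partial solutions are
discarded by a covering rule that uses only minimum cuts. Linear algebra
appears only in the bound on the number of partial solutions kept. Some
information beyond an independence oracle is necessary here
(Proposition~\ref{prop:oracle}).

\item With $k$ in the input, the problem is NP-hard for $d=3$, even with
unit costs and a strongly connected state graph. For $k=1$, the
Exponential Time Hypothesis (ETH) excludes an exponent $o(d)$
(Theorem~\ref{thm:hard}).
\end{enumerate}

\begin{table}[htbp]
\centering\small
\caption{Exponential factors for arbitrary state digraphs and nonnegative
costs, with $p=d+k$. The letters D and R mark deterministic and one-sided
randomized algorithms.}
\label{tab:results}
\begin{tabular}{@{}lll@{}}
\toprule
Model & Wang and Dong~\cite{WD} & This paper\\
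\midrule
Mixed failures, $k=1$ & $2^{O(d^2\log(d+1))}$, R
 & $2^{O(d\log^2(d+1))}$, R\\
All vulnerable, any $k$ & $2^{O(p^4)}$, D & $2^{O(p^3\log p)}$, D\\
Mixed failures, any $k$ & $2^{O(kdp\log(d+1))}$, R
 & $2^{O(d^3+kdp\log(d+1))}$, D\\
\bottomrule
\end{tabular}
\end{table}

Our deterministic bound matches the earlier randomized one when
$k\log(d+1)\ge d$. For small $k$ the term $d^3$ dominates. In that range
the randomized bound is smaller, as is the two-parameter bound
of~\cite[Theorem~4.5]{WD} for the all-vulnerable case. We do not improve
the approximation ratio.

\paragraph{Related work.}
Bentert, Fomin, Golovach, and Morelle~\cite{BFGL} proved that unweighted
fault-tolerant spanning in a matroid is fixed-parameter tractable in the
rank and $k$. They also proved NP-hardness for rational matroids of rank
three, through points in general position. Our rank-three reduction
realizes this idea in a state graph. Kundu, Nandi, and
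Saurabh~\cite{KNS} handle costs and safe elements, without source
constraints. Their algorithms also have exponent at least quadratic in
the rank for $k=1$. We borrow their moment vectors for a dimension count,
and we borrow the dynamic program over source components from~\cite{WD}.

Keeping a cost-ordered basis of candidate vectors is the
representative-family method~\cite{Marx09,FLPS}. We combine it with the
cut-covering theorem of Kratsch and Wahlstr\"om~\cite{KW}. Our
logarithmic number of rounds of disjoint paths is reminiscent of line
broadcasting~\cite{Farley}, and our enumeration of cuts is a form of
important-separator branching~\cite{Marx06,CLL}. Gammoids have
deterministic representations in quasipolynomial time~\cite{GLMPSZ}.
Koana and Kumabe~\cite{KK} construct almost multilinear representations
deterministically, and Eiben, Sharma, and Wahlstr\"om~\cite{ESW} apply
them to representative families of tuples of fixed length. In our problem
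both the tuple length and the number of simultaneous rank conditions grow
with the parameters.

Section~\ref{sec:model} describes the model and its linkage digraph.
Section~\ref{sec:one} gives the algorithm for one failure, and
Section~\ref{sec:det} the deterministic algorithm. Lower bounds are in
Section~\ref{sec:lower}, and open questions in
Section~\ref{sec:conclusion}.

\section{System model and linkage characterization}\label{sec:model}
\subsection{Robust placements}
In the system $\dot x=Ax+B_Pu$, each entry of $A$ is either zero or an
independent free parameter. The state graph on $E=\{1,\ldots,n\}$ has an
arc $j\to i$ for each free entry $A_{ij}$. A placement $P\subseteq E$
attaches a separate input to each of its states, and a failure deletes
that input. Given a set $V\subseteq E$ of vulnerable locations, $P$ is
\emph{$k$-robust} if the system is controllable for generic parameter
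values after the failure of any $F\subseteq P\cap V$ with $|F|\le k$.
Locations outside $V$ are \emph{safe}.

\begin{problem}[Robust dedicated-actuator placement]\label{prob:main}
Given the state graph, $V$, $k$, and costs $w\ge0$ of total encoding
length $\ell$, find a $k$-robust placement minimizing $w(P)$, or report
that there is none.
\end{problem}

The state bipartite graph joins the left copy of $j$ to the right copy of
$i$ for every arc $j\to i$. Its matchable sets of right copies form a
transversal matroid on $E$. Let $M$ be the dual of this matroid, and let
$d$ be the rank of $M$. A set $X\subseteq E$ is \emph{resilient} if
$X\setminus F$ spans $M$ for every $F\subseteq X\cap V$ with $|F|\le k$.
Supersets of resilient sets are resilient. Let $S_1,\ldots,S_s$ be the
strongly connected components of the state graph that have no entering
arc. We call them \emph{sources}.

\begin{proposition}[{\cite[Proposition~2.2 and Lemma~4.1]{WD}}]
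\label{prop:wd}
A placement $P$ is $k$-robust if and only if it is resilient and contains,
in every source, either a safe state or $k+1$ vulnerable states. Every
resilient set has a resilient subset of size at most $b=(k+1)d$.
\end{proposition}

The cases $d=0$ and $k=0$ are polynomial~\cite[Theorem~5.2]{WD}, so our
algorithms assume $d,k\ge1$. Ranks and closures in $M$, written $\rk$ and
$\cl$, are computable by bipartite matching. The symbol $\log$ denotes
the binary logarithm.

\subsection{The linkage digraph}
Let $D$ be a digraph on a set $U$, and let $B\subseteq U$ be a set of
\emph{sinks}, which have no outgoing arcs. The subsets of $U$ that can be
joined to $B$ by vertex-disjoint paths, possibly of length zero, are the
independent sets of the strict gammoid $M(D,B)$. Its rank is $|B|$. A set
$K$ \emph{separates} $Y$ if it meets every path from $Y$ to $B$, endpoints
included. By Menger's theorem, the rank of $Y$ is the least size of a set
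separating $Y$.

For each $v\in U\setminus B$ introduce a left vertex, the \emph{row} of
$v$, adjacent to $v$ and to the set $N^+(v)$ of its out-neighbors. Let
$\Rows$ be the set of rows. Ingleton and Piff~\cite{IP} proved that
$M(D,B)$ is the dual of the transversal matroid of this bipartite graph.
Thus $Y$ spans $M(D,B)$ exactly when $U\setminus Y$ can be matched into
$\Rows$.

To put $M$ in this form, fix a maximum matching of the state bipartite
graph. Deleting the unmatched left vertices does not change the
transversal matroid~\cite[Section~2.4]{Oxley}. Take the $d$ unmatched
right vertices as $B$, and take the partner of each $v\notin B$ as its
row. This defines the \emph{linkage digraph} $D_0$ on $E$, with
$M=M(D_0,B)$.

The dual of a transversal matroid is representable over $\mathbb Q$.
Random substitution in the bipartite adjacency matrix, followed by a
kernel computation, produces a representation of full row rank. With
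error probability $\varepsilon$, this takes time polynomial in the graph
size and $\log(1/\varepsilon)$; see~\cite[proof of Theorem~5.2]{WD}. We
need one further randomized tool.

\begin{lemma}[Small equivalent digraph~\cite{KW}]\label{lem:torso}
Given $E'\subseteq E$, one can compute a digraph $D$ on $O((|E'|+1)d^2)$
vertices, including $E'\cup B$, such that every subset of $E'$ has the
same rank in $M(D,B)$ as in $M$. The time is
$\poly(n,\log(1/\varepsilon))$ and the error probability is at most
$\varepsilon$.
\end{lemma}
\begin{proof}
Theorem~3 of~\cite{KW} takes vertex sets $S,T$ of an $n$-vertex digraph
with minimum $(S,T)$-vertex cut of size $r$. In polynomial time, with
error probability $O(2^{-n})$, it finds a set $Z$ of size $O(|S||T|r)$
that contains a minimum vertex cut between any subset of $S$ and any
subset of $T$. Cuts may meet $S$ and $T$. Apply it to $D_0$ with $S=E'$
and $T=B$, padding with isolated vertices to lower the error probability.

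Put $U=Z\cup E'\cup B$. For distinct $u,v\in U$, add an arc $u\to v$ when
$D_0$ has a $u$--$v$ path with no inner vertex in $U$. A subset of $U$
separates $Y\subseteq E'$ in the new digraph exactly when it does so in
$D_0$. Since $U$ contains a minimum separator of $Y$ in $D_0$, the ranks
agree.
\end{proof}

\section{A near-linear exponent for one failure}\label{sec:one}
In this section $k=1$ and $g=\lfloor\log d\rfloor$. Checking resilience
directly takes one rank test for each vulnerable element of a basis. We
first show how one test can check many elements at once.

\subsection{Certificates with few tests}
Fix a digraph $D$ on $U$ with $d$ sinks $B$ and row set $\Rows$. Let
$X\subseteq U$ be a set of states. For each $x\in X$ add a left vertex
$\hat x$, its \emph{input}, adjacent only to $x$. Write $\hat X$ for the
set of inputs and $N(\cdot)$ for neighborhoods in this bipartite graph. A
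\emph{covering matching} is one that covers $U$. A left vertex is
\emph{dispensable} if some covering matching misses it. The set $X$ is
resilient in $M(D,B)$ exactly when a covering matching exists and every
vulnerable input is dispensable.

A \emph{test} is a pair $(A,\Delta)$ with $A\subseteq\Rows$ and
$\Delta\subseteq\Rows\cup\hat X$. It \emph{passes} if $U\setminus N(A)$
can be matched into $(\Rows\cup\hat X)\setminus\Delta$. For
$Q\subseteq\Rows$, let $M_Q$ be the dual of the transversal matroid given
by the rows outside $Q$. These rows can be matched to their own vertices,
so $M_Q$ has rank $d+|Q|$. The test passes if and only if
\begin{equation}\label{eq:test}
 N(A)\cup\{x\in X:\hat x\notin\Delta\}\quad\text{spans}\quad
 M_{\Delta\cap\Rows}.
\end{equation}
A \emph{certificate} is a nonempty sequence of passing tests
$(A_i,\Delta_i)$ such that $A_i\subseteq\bigcup_{j<i}\Delta_j$ for all
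$i$, and every vulnerable input lies in some $\Delta_i$.

\begin{lemma}[Soundness]\label{lem:sound}
If $X$ has a certificate, then $X$ is resilient in $M(D,B)$.
\end{lemma}
\begin{proof}
Since $A_1=\varnothing$, the first test supplies a covering matching. We
show by induction on $i$ that every $u\in\Delta_i$ is dispensable. If $u$
is not, Hall's theorem gives $Y\subseteq U$ with
$|N(Y)\setminus\{u\}|<|Y|$. A covering matching exists, so $|N(Y)|=|Y|$,
and no vertex of $N(Y)$ is dispensable. By induction $A_i$ avoids $N(Y)$.
Hence $Y\subseteq U\setminus N(A_i)$, and the $i$th test matches $Y$ into
$N(Y)\setminus\{u\}$. This is impossible.
\end{proof}

The matroid in~\eqref{eq:test} depends only on the deleted rows
$\Delta\cap\Rows$. These rows are the only part of a certificate that the
algorithm will guess. The next lemma trades their number against the
number of tests.

\begin{lemma}[Short certificates]\label{lem:short}
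Let $X$ be resilient in $M(D,B)$, and let $\tau\ge2$ be an integer. There
are sets $Q_1,\ldots,Q_g\subseteq\Rows$ with
\begin{equation}\label{eq:sizes}
 |Q_j|\le \frac{d}{2^{j-1}\tau}\qquad(1\le j\le g)
\end{equation}
and a certificate of at most $\tau+g$ tests, in which each
$\Delta_i\cap\Rows$ is empty or equal to some $Q_j$.
\end{lemma}
\begin{proof}
Choose a basis $X_0\subseteq X$ and put $X_1=X\setminus X_0$. Fix a
perfect matching $\mu$ between $\Rows\cup\hat X_0$ and $U$. For distinct
left vertices $u,u'$, draw an arc $u\to u'$ if $u'$ is matched and $u$ is
adjacent to $\mu(u')$. Inputs in $\hat X_0$ have no outgoing arc. Inputs
in $\hat X_1$ have one outgoing arc and no entering arc.

Let $C_0$ be the set of vulnerable inputs in $\hat X_0$, so $|C_0|\le d$.
Each $\hat x\in C_0$ is missed by some covering matching. The symmetric
difference of that matching with $\mu$ contains an alternating path from
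an input in $\hat X_1$ to $\hat x$. Thus $C_0$ is reachable from
$\hat X_1$. Fix a directed forest that has root set $\hat X_1$ and
contains $C_0$.

\paragraph{One reduction step.}
Let $C$ be a set of nonroot vertices of the forest, and let $t\ge2$ be an
integer. We construct $C'\subseteq\Rows$ in the forest with
$|C'|\le|C|/t$. We also divide $C\setminus C'$ into $t-1$ possibly empty
classes $\Delta$ such that each test $(C',\Delta)$ passes.

Put one token on every vertex of $C$, and process children before their
parents. A vertex holding at least $t$ tokens keeps them and joins $C'$.
Any other nonroot vertex passes all its tokens to its parent. Then
$|C'|\le|C|/t$, and at most $t-1$ tokens cross any arc. A root has at
most one child and no token of its own. An input in $\hat X_0$ is a leaf.
Neither can join $C'$, so $C'\subseteq\Rows$.

The token of $v\in C\setminus C'$ stops at a proper ancestor of $v$ in
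$C'\cup\hat X_1$. Assign to $v$ the forest path from that ancestor to
$v$. Tokens that have met travel together, so two such paths sharing an
arc also share their first arc. At most $t-1$ paths have the same first
arc. We can therefore form $t-1$ classes, each with arc-disjoint paths.

Fix a class $\Delta$. For each arc $u\to u'$ on its paths, transfer
$\mu(u')$ from $u'$ to $u$. There is one exception: on the first arc of a
path starting in $C'$, leave $\mu(u')$ unmatched. That vertex lies in
$N(C')$. Each forest vertex has at most one entering arc, so it is an
inner or final vertex of at most one path. An inner vertex loses its
partner and receives one. A final vertex loses its partner and receives
none. A root was unmatched and receives at most one. The result is a
matching that covers $U\setminus N(C')$ and avoids $\Delta$.

\paragraph{The certificate.}
Apply the step to $C_0$ with $t=\tau$ to obtain $C_1$. For
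$j=1,\ldots,g$, apply it to $C_j$ with $t=2$ to obtain $C_{j+1}$. Then
$|C_j|\le d/(2^{j-1}\tau)$ for $j\ge1$. In particular
$C_{g+1}=\varnothing$, because $2^g\tau>d$. Put
$Q_j=C_j\setminus C_{j+1}$, so that $C_j\subseteq Q_j\cup\cdots\cup Q_g$.

Begin with the test $(\varnothing,\hat X_1)$, which passes by $\mu$.
Continue with $(C_{j+1},Q_j)$ for $j=g,\ldots,1$. End with the tests
$(C_1,\Delta)$ for the $\tau-1$ classes of $C_0\setminus C_1=C_0$. These
$\tau+g$ tests form a certificate.
\end{proof}

\subsection{Pricing the source constraints}
A \emph{guard} of the source $S_i$ is one safe state or two distinct
vulnerable states of $S_i$. An instance in which some source has no guard
is infeasible. Otherwise let $\beta_i$ be the least cost of a guard of
$S_i$, and put $\beta=\sum_i\beta_i$.

We define $O(n^2)$ \emph{items}. Each guard $G$ of $S_i$ is an item with
label $i$ and price $w(G)-\beta_i$. Each state $e$ also forms an item
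$\{e\}$ with label $n+e$ and price $w(e)$. Items have three \emph{types}:
one safe state, one vulnerable state, or two vulnerable states listed in
increasing order. A \emph{selection} is a set of at most $2d$ pairwise
disjoint items, with distinct labels, whose union is resilient.

\begin{lemma}[Selections and placements]\label{lem:items}
A selection of price $c$ yields, in polynomial time, a robust placement of
cost at most $\beta+c$. For every robust placement $P$ there is a
selection of price at most $w(P)-\beta$.
\end{lemma}
\begin{proof}
For the first claim, take the union of the items and add a cheapest guard
of every source whose label is unused. For the second,
Proposition~\ref{prop:wd} gives guards $G_i\subseteq P$ and a resilient
$C\subseteq P$ with $|C|\le2d$. Select the guards $G_i$ that meet $C$,
and the singleton items of the states in $C\setminus\bigcup_iG_i$. These
items are disjoint and each meets $C$, so there are at most $2d$. Their
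price is at most
\[
 \sum_i\bigl(w(G_i)-\beta_i\bigr)
 +w\Bigl(C\setminus\bigcup_iG_i\Bigr)\le w(P)-\beta.\qedhere
\]
\end{proof}

Order the items once and for all by nondecreasing price. On a feasible
instance, let $\mathcal S^*$ be a cheapest selection whose sum of
positions in this order is least. Let $X^*$ be its union. Replacing an
item of $\mathcal S^*$ by an earlier item never gives a selection.

\subsection{Shrinking the candidate list}
Let $\mathcal L$ be a list of items. Let $D$ be a digraph as in
Lemma~\ref{lem:torso} for the states that occur in $\mathcal L$. Suppose
that an integer $\tau\ge\max(2,g)$ and row sets $Q_1,\ldots,Q_g$ of $D$
satisfying~\eqref{eq:sizes} are given. Take representations of
$M_\varnothing,M_{Q_1},\ldots,M_{Q_g}$, each with at most $2d$ rows.

The \emph{matrix coordinates} of an item are the entries of the columns of
its states in these representations. There are at most $4d(g+1)$ of them.
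Its \emph{name coordinates} are its label and the indices of its states.
Associate with the item the vector of values of all monomials that have
total degree at most $2(\tau+g)$ in the matrix coordinates and degree at
most $4d$ in each name coordinate. To \emph{filter} $\mathcal L$, scan
each type in the fixed order, and keep an item exactly when its vector is
not in the span of the earlier vectors of that type.

\begin{lemma}[Filtering]\label{lem:filter}
At most $(2d)^{O(\tau)}$ items are kept. If $\mathcal L$ contains
$\mathcal S^*$ and the sets $Q_j$ are those given by
Lemma~\ref{lem:short} for $X^*$ in $D$, then all items of $\mathcal S^*$
are kept.
\end{lemma}
\begin{proof}
The vectors have length at most
$(4d+1)^3(4d(g+1)+1)^{2(\tau+g)}=(2d)^{O(\tau)}$. This proves the first
claim.

Fix $J\in\mathcal S^*$ and the certificate from Lemma~\ref{lem:short}.
For each test $(A,\Delta)$, choose a basis inside the spanning set
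in~\eqref{eq:test} and form its determinant. In this determinant, regard
the columns of the states $x\in J$ with $\hat x\notin\Delta$ as variable
matrix coordinates. Regard all other columns as constants. The product of
these determinants has degree at most $2(\tau+g)$.

Multiply this product by the difference between the variable label and
the label of each other item of $\mathcal S^*$. Multiply it also by the
difference between each variable state index and each index in
$X^*\setminus J$. The resulting polynomial $f$ is a linear combination of
our monomials, and $f(J)\ne0$.

If $J$ were discarded, then $f(J')\ne0$ for some earlier item
$J'\in\mathcal L$ of the same type. This item is disjoint from
$X^*\setminus J$, and its label differs from those of the other items.
Substitute its states for the corresponding states of $J$ among the
inputs of the certificate, leaving all rows unchanged. Every determinant
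is nonzero, so every test passes by~\eqref{eq:test}. The types agree, so
the tests still include every vulnerable input. By
Lemma~\ref{lem:sound}, $(X^*\setminus J)\cup J'$ is resilient in
$M(D,B)$, and hence in $M$. This contradicts the choice of
$\mathcal S^*$.
\end{proof}

\subsection{Algorithm and guarantee}
\begin{algorithm}[Alternating guessing and filtering]\label{alg:one}
\leavevmode
\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item Reject if some source has no guard. Otherwise let $\mathcal L$ be
the list of all items.
\item For $\tau=2^{g+1},2^g,\ldots$, as long as $\tau\ge\max(2,g)$,
perform the following round.
\begin{enumerate}[label=(\alph*)]
\item Compute $D$ by Lemma~\ref{lem:torso} for the states in
$\mathcal L$.
\item Branch over all row sets $Q_1,\ldots,Q_g$ of $D$
satisfying~\eqref{eq:sizes}.
\item In each branch, sample the representations and filter $\mathcal L$.
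\end{enumerate}
\item In each final list, enumerate the sets of at most $2d$ items, and
check in $M$ which are selections. Complete a cheapest selection found,
if there is one, by Lemma~\ref{lem:items}.
\end{enumerate}
\end{algorithm}

\begin{theorem}[One failure]\label{thm:one}
For $k=1$, arbitrary state digraphs, nonnegative costs, and any vulnerable
set, Problem~\ref{prob:main} has a randomized algorithm using
\[
 2^{O(d\log^2(d+1))}\poly(n,\ell,\log(1/\delta))
\]
bit operations, for any $0<\delta<1$. It returns only robust placements.
If a robust placement exists, it returns a cheapest one with probability
at least $1-\delta$.
\end{theorem}
\begin{proof}
Step~3 works in $M$ itself, so every returned placement is robust. On a
feasible instance, follow the branch that in each round chooses the sets
given by Lemma~\ref{lem:short} for $X^*$ in the current digraph. There
are at most $g+1$ rounds, so this branch makes at most
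$(g+1)(g+2)\le2n^2$ randomized calls. Give each call error probability
$1/(4n^2)$. With probability at least $1/2$ they all succeed. Then
Lemma~\ref{lem:filter} keeps $\mathcal S^*$ in every round, and
Lemma~\ref{lem:items} gives an optimum. Taking the best of
$\lceil\log(1/\delta)\rceil$ independent runs gives the stated
probability.

For the running time, abandon a branch whenever a randomized call violates
its size bound. In the first round $\tau>d$, so every $Q_j$ is empty and
there is one branch. A later round receives a list filtered with parameter
$2\tau$. Its digraph therefore has $|U|=(2d)^{O(\tau)}$ vertices. The
bounds in~\eqref{eq:sizes} sum to less than $2d/\tau$, so the number of
choices in this round is at most
\[
 (|U|+1)^{2d/\tau}=(2d)^{O(d)}.
\]
Hence there are $(2d)^{O(d(g+1))}$ branches in total.

The last round has $\tau\le2(g+1)$ and leaves $(2d)^{O(g+1)}$ items.
Step~3 thus examines $(2d)^{O(d(g+1))}$ sets in each branch. Each
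filtering step is Gaussian elimination on $O(n^2)$ rational vectors of
length $(2d)^{O(d)}$, whose entries have polynomial bit length. The total
is within the claimed bound.
\end{proof}

\section{Deterministic placement under mixed failures}\label{sec:det}
Now let $k\ge1$ be arbitrary. The dynamic program of~\cite{WD} needs a
matrix for $M$ in order to compress its tables. We replace that step by
one that works directly in the linkage digraph $D_0$.

\subsection{Boundaries of flats}
The \emph{boundary} $\partial\Phi$ of a flat $\Phi$ of $M$ consists of
those $v\in\Phi$ that lie in $B$ or have an out-neighbor outside $\Phi$.

\begin{lemma}\label{lem:boundary}
The boundary $\partial\Phi$ is a basis of $\Phi$.
\end{lemma}
\begin{proof}
Let $K$ be a minimum separator of $\Phi$. The vertices separated by $K$
form a superset of $\Phi$ of rank at most $|K|=\rk(\Phi)$. Since $\Phi$
is a flat, this superset is $\Phi$. A vertex of $\Phi\setminus K$ is not
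in $B$, and all its out-neighbors are separated by $K$. Thus
$\partial\Phi\subseteq K$, and $|\partial\Phi|\le\rk(\Phi)$.

Every path from $\Phi$ to $B$ meets $\partial\Phi$. So every separator of
$\partial\Phi$ separates $\Phi$, and $\rk(\partial\Phi)\ge\rk(\Phi)$.
\end{proof}

\begin{lemma}[Boundary enumeration]\label{lem:enum}
For $Y\subseteq E$, one can compute in time $4^d\poly(n)$ a family
$\mathcal K(Y)$ of at most $4^d$ sets with the following properties. Each
$K\in\mathcal K(Y)$ satisfies $|K|\le d$ and $Y\subseteq\cl(K)$. For
every flat $\Phi\supseteq Y$, some $K\in\mathcal K(Y)$ is contained in
$\partial\Phi$.
\end{lemma}
\begin{proof}
Branch on pairs $(\Psi,K)$, starting from $(\cl(Y),\varnothing)$. If
$K\not\subseteq\partial\Psi$, stop. If $K=\partial\Psi$, output $K$.
Otherwise choose $v\in\partial\Psi\setminus K$. Continue with
$(\Psi,K\cup\{v\})$ and, if $v\notin B$, also with
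$(\cl(\Psi\cup N^+(v)),K)$. Each step increases $|K|+\rk(\Psi)$, which
never exceeds $2d$. There are therefore at most $4^d$ outputs, and
Lemma~\ref{lem:boundary} gives their size and closure properties.

Given $\Phi$, take the first branch when $v\in\partial\Phi$ and the second
otherwise. In the latter case $v\notin B$ and $N^+(v)\subseteq\Phi$. This
maintains $\Psi\subseteq\Phi$ and
$K\subseteq\Psi\cap\partial\Phi\subseteq\partial\Psi$. The branch
therefore outputs a subset of $\partial\Phi$.
\end{proof}

\subsection{Compressing partial witnesses}
Consider a list of tuples $W=(e_1,\ldots,e_q)$, each consisting of
distinct states and carrying a cost. All tuples have the same length
$q\le b$ and the same set of vulnerable positions. A \emph{future} is a
set $Z$ of at most $b-q$ states that avoids all the tuples. It
\emph{completes} $W$ if $W\cup Z$ is resilient. Put
\[
 \eta=d^3+kd(d+k)\log(d+1).
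\]

\begin{lemma}[Deterministic compression]\label{lem:compress}
One can select $2^{O(\eta)}$ tuples so that, whenever a future completes a
tuple of the list, it also completes a selected tuple of no greater cost.
The algorithm is deterministic, and its running time is $2^{O(\eta)}$
times a polynomial in the input length.
\end{lemma}
\begin{proof}
For a set $F$ of at most $k$ vulnerable positions, write
$W^F=\{e_j:j\notin F\}$. A \emph{condition} is a triple $(F,Q,t)$, where
$Q\subseteq E$ and $t$ is an integer. The tuple $W$ \emph{satisfies} it if
\[
 \rk(W^F\cup Q)\le t.
\]
The condition is \emph{listed by} $W$ if $0\le t<d$ and $Q$ is contained
in a member of $\mathcal K(W^F)$. Put $\gamma=8^d(6d)^k$. Since
$\sum_{i\le k}\binom bi\le(\mathrm eb/k)^k\le(6d)^k$, a tuple lists at
most $d\gamma$ conditions.

\paragraph{The rule.}
Scan the tuples by nondecreasing cost. When $W^*$ arrives, let
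$\mathcal A$ be a copy of the list selected so far. Look for a condition
that is listed by a member of $\mathcal A$, is satisfied by at least
$|\mathcal A|/\gamma$ members, and is not satisfied by $W^*$. Delete from
$\mathcal A$ the members that satisfy it, and repeat while possible.
Select $W^*$ exactly when $\mathcal A$ ends up empty.

\paragraph{Correctness.}
Fix a future $Z$. Call a condition \emph{forbidden} if it has the form
$(F,Q,d-1-|K'\setminus Q|)$, where
\[
 F'\subseteq Z\cap V,\qquad |F|+|F'|\le k,\qquad
 Q\subseteq K'\in\mathcal K(Z\setminus F').
\]
There are at most $(6d)^k$ pairs $(F,F')$, and hence at most $\gamma$
forbidden conditions. If $W$ satisfies one of them, then
\[
 \rk\bigl(W^F\cup(Z\setminus F')\bigr)\le\rk(W^F\cup K')
 \le\rk(W^F\cup Q)+|K'\setminus Q|\le d-1.
\]
So $Z$ does not complete $W$.

Conversely, suppose that $Z$ does not complete $W$. For some permitted
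pair $(F,F')$, the flat $\Phi=\cl(W^F\cup(Z\setminus F'))$ has rank less
than $d$. Choose $K\in\mathcal K(W^F)$ and
$K'\in\mathcal K(Z\setminus F')$ inside $\partial\Phi$, and put
$Q=K\cap K'$. By Lemma~\ref{lem:boundary},
\[
 \rk(W^F\cup Q)\le|K|=|K\cup K'|-|K'\setminus Q|
 \le d-1-|K'\setminus Q|.
\]
Thus $W$ both lists and satisfies a forbidden condition.

Now let $Z$ complete a tuple $W^*$ that was not selected. The rule
stopped with $\mathcal A\ne\varnothing$. If $Z$ completed no member of
$\mathcal A$, one forbidden condition would be listed and satisfied by at
least $|\mathcal A|/\gamma$ members. The tuple $W^*$ does not satisfy
it, so the rule would have continued. Hence $Z$ completes a member of
$\mathcal A$, which costs no more than $W^*$.

\paragraph{Conditions as polynomial equations.}
For the analysis only, fix vectors $a_e\in\mathbb R^d$ representing $M$.
Following~\cite{KNS}, associate with $W$ the moments
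\[
 z_h=\sum_{j=1}^q u_j\,j^h a_{e_j}\qquad(0\le h<d+k),
\]
where the scalars $u_j$ are still to be chosen. For each $F$ write
$f_F(y)=\prod_{j\in F}(y-j)=\sum_ic_{F,i}y^i$. Let $Y_F$ be the
$d\times d$ matrix with columns
\[
 \sum_ic_{F,i}z_{h+i}=\sum_{j\notin F}u_jf_F(j)\,j^ha_{e_j}
 \qquad(0\le h<d).
\]
Its entries are linear forms in the moments, with coefficients that do not
depend on $W$.

Let $r=\rk(W^F)$, and choose $r$ coordinates on which the vectors of $W^F$
have rank $r$. Consider the minor of $Y_F$ on these coordinates and the
first $r$ columns. By Cauchy--Binet, for each $r$-set $I$ of positions
outside $F$, the coefficient of $\prod_{j\in I}u_j$ is the corresponding
minor of the vectors $a_{e_j}$, times a nonzero Vandermonde determinant,
times $\prod_{j\in I}f_F(j)\ne0$. Some coefficient is therefore nonzero.
We can thus choose real $u_j$ so that, for every $F$, the columns of $Y_F$
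span the same space as the vectors of $W^F$. Let
$\pi(W)\in\mathbb R^\nu$, with $\nu=d(d+k)$, be the resulting sequence of
moments.

For $0\le t<d$, the tuple $W$ satisfies $(F,Q,t)$ exactly when all minors
of order $t+1$ of $[\,Y_F\mid(a_e)_{e\in Q}\,]$ vanish at $\pi(W)$. If
$W^*$ does not satisfy the condition, one of these minors is nonzero at
$\pi(W^*)$. It is a polynomial of degree at most $d$ that vanishes at
$\pi(W)$ for every $W$ satisfying the condition.

\paragraph{Size and complexity.}
Let $W_1,\ldots,W_m$ be the selected tuples. Each deletion removes at
least a $1/\gamma$ fraction of $\mathcal A$. So the rule used at most
$\gamma\ln m+1$ conditions when it selected $W_i$. The product of their
polynomials is nonzero at $\pi(W_i)$ and zero at $\pi(W_j)$ for all
$j<i$. These $m$ products are linearly independent, and they have degree
at most $d(\gamma\ln m+1)$. Counting monomials gives
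\[
 m\le\bigl(2d\gamma(1+\ln m)\bigr)^\nu.
\]
Use $\ln(1+y)\le\ln(2\nu)+(1+y)/(2\nu)$ with $y=\ln m$. It follows that
\[
 \ln m\le2\nu\ln(4d\gamma\nu)+1
 =O\bigl(d(d+k)(d+k\log(d+1))\bigr)=O(\eta).
\]
For each arriving tuple the rule performs at most $m$ deletions. Each
search examines at most $md\gamma$ conditions, using $m+1$ rank
computations per condition. This proves the time bound.
\end{proof}

\subsection{Optimization over the sources}
\begin{theorem}[Deterministic actuator optimization]\label{thm:det}
For arbitrary state digraphs, nonnegative costs, any vulnerable set, and
$d,k\ge1$, Problem~\ref{prob:main} is solvable deterministically in time
\[
 2^{O(d^3+kd(d+k)\log(d+1))}\poly(n,\ell).
\]
In particular, time $2^{O(p^3\log p)}\poly(n,\ell)$ suffices, where
$p=d+k$.
\end{theorem}
\begin{proof}
We use the scheme of~\cite[Theorem~5.1]{WD}. Order the states so that each
source is an interval. A partial solution buys some of the processed
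states and marks at most $b$ of those it buys. Its \emph{signature}
records the numbers of marked safe and marked vulnerable states. Inside a
source, it also records whether a safe state of that source was bought,
and how many vulnerable ones were bought, capped at $k+1$. There are
polynomially many signatures in $b$ and $k$.

For each new state, extend every stored solution by skipping the state,
buying it, or buying and marking it. At the end of a source, delete the
solutions that violate its condition in Proposition~\ref{prop:wd}, and
reset the source counters. Then apply Lemma~\ref{lem:compress} to each
signature class. The tuple of a solution lists its marked states, safe
ones first, and its cost is that of all its purchases. After the last
state, return a cheapest stored solution whose marked set is resilient.
This test takes at most $(6d)^k$ rank computations per solution, and any
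returned placement is robust.

On a feasible instance, we claim that some stored solution always extends
to an optimal placement with a resilient marked set of size at most $b$.
This holds initially by Proposition~\ref{prop:wd}, and it survives the
extension and deletion steps. At a compression step, the states marked in
the remaining decisions form a future. Lemma~\ref{lem:compress} keeps a
solution of no greater cost that this future completes. Its signature is
the same, so the same remaining decisions satisfy all source conditions.
This proves the claim, and hence optimality. If no solution is returned,
the instance is infeasible.

Every table has $2^{O(\eta)}$ entries, which gives the running time.
\end{proof}

\section{Lower bounds}\label{sec:lower}
\subsection{Hardness for strongly connected state graphs}
\begin{lemma}\label{lem:realize}
Let $D$ have a nonempty sink set $B$, and suppose that every sink has an
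in-neighbor. One can construct in polynomial time a strongly connected
state graph whose matroid $M$ is $M(D,B)$ with one loop added.
\end{lemma}
\begin{proof}
List the vertices outside $B$ as $v_1,\ldots,v_m$, and add a state $v_0$.
For $1\le j\le m$, draw state arcs from $v_{j-1}$ to $v_j$ and to each
out-neighbor of $v_j$ in $D$. Draw arcs to $v_0$ from $v_m$ and from every
sink. The states $v_0,\ldots,v_m$ lie on a cycle. Each sink has an arc
from this cycle and an arc to it, so the graph is strongly connected.

The left copy of $v_{j-1}$ is the row of $v_j$. The other left copies are
adjacent only to $v_0$, and no row is adjacent to $v_0$. Thus the
transversal matroid is that of the rows with a coloop $v_0$ added.
Dualizing proves the lemma.
\end{proof}

If $V=E$ and $d\ge1$, a resilient set has at least $k+1$ elements. For
these state graphs, robustness is therefore the same as resilience.

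\begin{theorem}\label{thm:hard}
The following hold for strongly connected state graphs with $V=E$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item With $k$ in the input, Problem~\ref{prob:main} is NP-hard for $d=3$
and unit costs.
\item For $k=1$ and costs in $\{0,1\}$, there is no $2^{o(d)}\poly(n)$
algorithm unless ETH fails. The same holds for bounded-error algorithms
under the randomized ETH.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $G$ be a nonempty simple graph and $0\le c\le|V(G)|$. The digraph
$D$ has three sinks, one vertex for each vertex of $G$, and one for each
edge of $G$. Each vertex of $G$ points to all three sinks, and each edge
points to its two ends.

Consider a triple in $D$. Its sinks use paths of length zero, and its
other members must pass through distinct vertices of $G$ to the remaining
sinks. So the triple is independent exactly when the sets $\{u\}$ for its
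graph vertices and $\{u,v\}$ for its edges have distinct representatives.
By Hall's theorem, the dependent triples are precisely the sets
$\{u,v,uv\}$ with $uv\in E(G)$.

Apply Lemma~\ref{lem:realize} and put $k=|V(G)|+|E(G)|-c$. A placement of
size at most $k+3$ is resilient exactly when it has size $k+3$ and all its
triples are bases. Such a placement avoids the loop. It omits exactly $c$
vertices of $D$, and these meet every triple $\{u,v,uv\}$. Replacing each
omitted edge by one of its ends gives a vertex cover of size at most $c$.
Conversely, omitting a vertex cover padded to size $c$ gives such a
placement. This is a reduction from Vertex Cover.

(b) Given a graph $G$, take its vertices as sinks of cost zero. For each
vertex $v$, add a vertex of cost one that points to the closed
neighborhood of $v$. Apply Lemma~\ref{lem:realize}, giving the loop cost
zero. We may assume that a placement contains all sinks. It then survives
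one failure exactly when every sink has a purchased in-neighbor. The
optimum cost is the domination number of $G$, and $d=|V(G)|$. A
$2^{o(|V(G)|)}$ algorithm for Dominating Set contradicts
ETH~\cite[Chapter~14]{Book}. All reductions involved are deterministic,
so they also give the randomized statement.
\end{proof}

\subsection{Why an independence oracle is not enough}
An oracle suffices for fixed-parameter tractability with cardinality
quotas~\cite{WD}, and with safe elements when there are no
groups~\cite{KNS}. It does not suffice once a group may be protected
either by a safe element or by vulnerable ones. The proof adapts the
matroid parity construction of Lov\'asz~\cite{Lovasz} and of Jensen and
Korte~\cite{JK}.

\begin{proposition}\label{prop:oracle}
In the conditions of Proposition~\ref{prop:wd}, replace $M$ by a matroid
given by an independence oracle, and replace the sources by disjoint
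groups. Let $k=1$ and $s\ge m\ge1$. Any deterministic algorithm that
computes the optimum cost makes at least $\binom sm$ queries on some
instance of rank $2m$ with $3s+1$ elements.
\end{proposition}
\begin{proof}
Each of $s$ groups consists of a safe loop of cost $3$ and a pair of
vulnerable elements of cost $2$ each. One more vulnerable element $f$ has
cost zero and lies in no group. The bases of $M_0$ are the $2m$-sets of
vulnerable elements other than the unions of $m$ pairs. For such a union
$J$, let $M_J$ have $J$ as an additional basis. Distinct unions share at
most $2m-2$ elements, so these are sparse paving matroids with loops
added.

A feasible purchase pays at least $3$ in each group, and at least $4$
wherever it buys a vulnerable element. It also needs $2m+1$ vulnerable
elements. If it costs at most $3s+m$, these must be $f$ and $m$ pairs, and
the pairs must form a basis since $f$ can fail. This cost is therefore
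attainable in each $M_J$ but not in $M_0$. The two oracles differ only on
the query $J$. On $M_0$ the algorithm must query every $J$.
\end{proof}

\section{Discussion and conclusion}\label{sec:conclusion}
Both algorithms depend on the linkage digraph. For one failure, its
alternating paths allow many inputs to be certified by a single test, and
cut covering makes the required rows cheap to guess. For several failures,
its boundaries give a short list of reasons why a partial solution can
fail. That list takes the place of a sampled matrix.

For $k=1$ the exponent is now determined up to a factor $O(\log^2(d+1))$,
assuming the randomized ETH. We do not know whether these logarithms or
the randomization can be removed. Our certificates rely on reachability,
which describes one failure only, so a subquadratic exponent in $d$ for
fixed $k\ge2$ remains open. It would also be useful to remove the term
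$d^3$ from Theorem~\ref{thm:det}. That term comes from the $8^d$ choices
of a boundary and a subset of it.

\end{document}
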